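# A Turán–Nazarov Inequality for Chirps and the Forecasting of Nonstationary Oscillations Beyond the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary effects in time-frequency (TF) analysis can be reduced by forecasting the signal, provided that its past determines its near future stably. For sums of sine waves, this stability is the Turán–Nazarov inequality. We prove the corresponding inequality for sums of chirps with polynomial amplitudes and phases. Its constant depends on the number of chirps and on the degrees, but not on frequencies, chirp rates, or separation. Its exponent is explicit, and is the sharp one for linear phases. For real signals, we deduce a sampling theorem for arbitrary sample patterns above the Nyquist count. We then construct a causal extension of signals made of boundedly many Hölder-smooth, sub-Nyquist AM-FM components in Gaussian white noise of known variance. Over a horizon comparable to the optimal window length, it attains the minimax rate of estimators that are allowed to see the future. Instantaneous frequencies may cross, and a limited number of samples may be missing or corrupted. The extension requires a nonconvex search and is not claimed to be fast.

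## I. Introduction

Many physiological and mechanical recordings consist of a few oscillations whose amplitudes and frequencies drift. They are usually described by the adaptive harmonic model (AHM) [2], [3],

$$z(t)=\sum_{j=1}^J a_j(t)\cos(2\pi\phi_j(t)),\tag{1}$$

and analyzed with the short-time Fourier transform (STFT) or the synchrosqueezing transform (SST). When the analysis window is centered at the present instant, half of it covers samples that do not yet exist. The resulting distortion is the *boundary effect*.

One family of remedies changes the window [4]. Another extends the signal by a forecast [1], [5]. Meynard and Wu [1] use least-squares linear prediction, and bound its bias and variance for constant amplitudes and constant frequencies on a grid. For the AHM, which is their actual target, they argue by local approximation with sine waves. They also report large errors on segments containing artifacts. The adaptive filters of [6], [7] need no grid, but they too require the signal to be close to a solution of a linear recurrence with constant coefficients. A rapidly sweeping chirp is not close to any such solution of low order.

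There is an analytic question behind any extension scheme. Two signals of the form (1) that fit the same data differ by another signal of that form. If this difference is small in the past, must it be small in the near future? For $f(t)=\sum_{j\le J}c_je^{i\lambda_jt}$ with real $\lambda_j$, the answer was given by Turán [8] and Nazarov [9]:

$$\sup_I|f|\le\left(C|I|/|E|\right)^{J-1}\sup_E|f|\tag{2}$$

for every interval $I$ and every measurable $E\subset I$ of positive measure. The frequencies do not appear in the bound. Later work includes multivariate and discrete versions [10], [11], a new proof [12], and optimal extrapolation bounds near an endpoint [13]. These results concern linear phases. For polynomial phases, zeros can be counted by Wronskian methods [14], but the counts necessarily grow with the coefficients of the phases. To our knowledge, no analogue of (2) that is uniform in these coefficients has been published.

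In this paper, we prove such an analogue and apply it to the boundary problem. There are three results.

1. *A Turán–Nazarov inequality for chirps* (Theorem 1). It covers sums of $J$ terms $Qe^P$, where $Q$ and $P$ are polynomials of bounded degree. It is uniform in the amplitudes $Q$ and in the imaginary parts of the exponents $P$.
2. *A sampling theorem* (Theorem 2). For real sums of polynomial-phase chirps, $E$ may be replaced by any set of integer samples whose size exceeds the Nyquist count by more than an additive constant.
3. *A rate-optimal forecast* (Theorem 3 and Corollaries 1 and 2). For boundedly many smooth sub-Nyquist components in Gaussian white noise, not knowing the future costs only a constant factor. No separation between the components is assumed.

Section II describes the extension, and Section III states the results. Section IV examines their sharpness. The proofs are in the Supplementary Materials that follow the conclusion.

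## II. Algorithm

Time is measured in samples, and the present instant is $0$. We observe $x[k]$ for $k$ in a deterministic set $\Omega\subset\mathbb Z\cap(-N,0]$. We write $\Omega_K=\Omega\cap(-K,0]$ for integers $K\ge1$.

The parameters are a number of components $J\ge1$, a degree $d\ge1$, a frequency bound $\nu\in(0,1/2)$, the noise level $\sigma>0$, a number $s\ge0$ of samples that may be rejected, and a risk $\delta\in(0,1)$. Let $\mathcal C_K$ be the set of signals (1) in which $a_j$ and $\phi_j$ are real polynomials of degree at most $d$, with $|\phi_j'|\le\nu$ on $[-K,0]$. Set

$$\ell_K=d^2\log(eK)+\log(1/\delta),\qquad \tau_K=8\sigma\sqrt{\ell_K}.$$

Notice that $\tau_K$ increases with $K$, whereas $\tau_K/\sqrt K$ decreases.

### A. Step 1: Forecasting by a Sum of Chirps

We look for the longest stretch of the past on which a sum of chirps leaves a residual resembling noise. Such residual tests follow the idea of multiresolution criteria [17] and of the Dantzig selector [18].

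Consider a triple $(K,f,\Omega')$ with $K\le N$, $f\in\mathcal C_K$, $\Omega'\subset\Omega_K$ and $|\Omega_K\setminus\Omega'|\le s$. It is *admissible* if, for every $1\le K'\le K$,

$$|x[k]-f(k)|<2\tau_{K'}\qquad\text{for all }k\in\Omega'\cap\Omega_{K'},\tag{3}$$

$$\sup_\phi\Big|\sum_{k\in\Omega'\cap\Omega_{K'}}(x[k]-f(k))\,e^{2\pi i\phi(k)}\Big|<(2\sqrt{K'}+s)\,\tau_{K'}.\tag{4}$$

The supremum is over all real polynomials $\phi$ of degree at most $d$.

> **Algorithm 1 (ChirpExt).**
> - Select an admissible triple $(\hat K,\hat f,\hat\Omega)$ with $\hat K$ as large as possible. If there is none, take $(0,0,\emptyset)$.
> - For $k>-\hat K$, output $\tilde x[k]=x[k]$ if $k\in\hat\Omega$, and $\tilde x[k]=\hat f(k)$ otherwise.

The results hold for every such selection. Restricting $f$ to rational coefficients allows a measurable selection and changes nothing in the proofs.

### B. Step 2: Representation of the Extended Signal

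Let $g$ be a $C^2$ window supported in $[-1,1]$, and let $L$ be a positive integer. The STFT and the SST reassignment rule are

$$V_x^g(t,\xi)=\frac1L\sum_kx[k]\,g\Big(\frac{k-t}L\Big)e^{-2\pi i\xi(k-t)},\qquad \omega_x(t,\xi)=\xi-\operatorname{Im}\frac{V_x^{g'}(t,\xi)}{2\pi L\,V_x^g(t,\xi)}.$$

In the boundary zone $-L\le t\le0$, we evaluate them on $\tilde x$.

## III. Theoretical Performance

### A. Sums of Chirps

For $J,d\ge1$ and $m\ge0$, let $\mathcal E(J,d,m)$ be the set of functions

$$f(t)=\sum_{j=1}^JQ_j(t)e^{P_j(t)},\qquad \deg P_j\le d,\quad\deg Q_j\le m,$$

where $P_j$ and $Q_j$ are complex polynomials. Put

$$\mu=J(m+1)-1+(d-1)\frac{J(J-1)}2,\qquad n=2(d+m)J^2,\qquad\kappa=n^{C_0},$$

where $C_0$ is a sufficiently large absolute constant.

**Theorem 1.** *Let $f\in\mathcal E(J,d,m)$. Let $I$ be a compact interval, and let $E\subset I$ be measurable with $|E|>0$. Set $\vartheta=\max_j(\max_I\operatorname{Re}P_j-\min_I\operatorname{Re}P_j)$. Then*

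$$\sup_I|f|\le e^{\kappa+\vartheta}\Big(\frac{|I|}{|E|}\Big)^{\mu}\sup_E|f|.\tag{5}$$

*Moreover, one can write $f=\sum_{j\le J}b_je^{P_j}$ with entire functions $b_j$ that satisfy, on the closed complex disc with diameter $I$,*

$$|b_j|\le e^{\kappa}\Big(\frac{|I|}{|E|}\Big)^{\mu}\sup_E|fe^{-P_j}|.\tag{6}$$

*Proof.* See Section S-I. We follow Nazarov's strategy of removing one of the two most distant terms at each step. The removal is done by Wronskian operators, which keep the degrees polynomial in $J$. We follow one cluster of nearby phases through this process, and the large factors gained on it cancel those lost on $E$. ∎

For undamped chirps, $P_j=2\pi i\phi_j$ with $\phi_j$ real, so $\vartheta=0$. No coefficient of $f$ then enters the constant in (5). The instantaneous frequencies may be arbitrarily large or arbitrarily close, and may cross tangentially. The original amplitudes $Q_j$ can be much larger than $f$ because of cancellations. By (6), a regrouping of the terms always removes this defect.

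Samples form a null set, so (5) does not apply to them directly. The next result says how many are enough. For a finite set, $|\cdot|$ denotes cardinality.

**Theorem 2.** *Let $f\in\mathcal E(J,d,m)$ be real-valued on $\mathbb R$, with $P_j=2\pi i\phi_j$ and $\phi_j$ real. For a compact interval $I_0$, define the Nyquist count*

$$\mathcal N=2\int_{I_0}\max_j|\phi_j'(t)|\,dt.$$

*(i) If $f\not\equiv0$, then $f$ has at most $\mathcal N+\kappa$ distinct zeros in $I_0$.*

*(ii) If $\Gamma\subset I_0\cap\mathbb Z$ and $|\Gamma|>\mathcal N+\kappa$, then for every compact interval $I\supset I_0$,*

$$\sup_I|f|\le e^\kappa\Big(\frac{|I|}{|\Gamma|-\mathcal N-\kappa}\Big)^\mu\max_\Gamma|f|.\tag{7}$$

*Proof.* See Section S-II. ∎

Part (i) is an analogue, for real zeros, of the classical count for exponential sums [16]. The passage from a zero count to (7) uses the sublevel-set idea of Friedland and Yomdin [11]. Only the number of samples matters, so $\Gamma$ may have long gaps.

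### B. Forecasting Error

The observations are

$$x[k]=z(k)+\sigma w[k]+o[k],\qquad k\in\Omega.$$

Here $z:\mathbb R\to\mathbb R$ is deterministic, and the $w[k]$ are independent standard Gaussian variables. The sequence $o$ is arbitrary and may depend on $w$. An index with $o[k]\ne0$ is called an *artifact*. The positions of the artifacts are unknown.

**Theorem 3.** *Let $\eta\in(0,1]$. There are $K_0$ and $A$, depending only on $J,d,\eta$, such that the following holds with probability at least $1-\delta$. Suppose that $K_0\le K\le N$ and that*

*(a) some $f_*\in\mathcal C_K$ satisfies $\sup_{|t|\le K}|z(t)-f_*(t)|<\tau_K/\sqrt K$;*

*(b) $\Omega_K$ contains at most $s$ artifacts;*

*(c) $|\Omega_K|-2s\ge(2\nu+\eta)K$.*

*Then, simultaneously for all such $K$, the output of Algorithm 1 satisfies*

$$\sup_{|t|\le K}|\hat f(t)-z(t)|\le A\,\tau_K\Big(\frac1{\sqrt K}+\frac sK\Big).\tag{8}$$

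*One may take $K_0=\kappa'/\eta$ and $A=(2/\eta)^{\kappa'}$, where $\kappa'=(2dJ)^C$ and $C$ is absolute.*

*Proof.* See Section S-III. ∎

With complete data and $s=0$, condition (c) holds for $\eta=1-2\nu$. For fixed $J,d,\nu,\delta$, the forecast then has error $O(\sigma\sqrt{\log K/K})$ up to $K$ samples ahead. The algorithm is not told $K$, and the bound does not depend on the size of the signal or of the artifacts.

### C. Adaptive Harmonic Model

Let $1<\beta\le d+1$ and $p=\lceil\beta\rceil-1$. Denote by $[u]_\beta$ the Hölder seminorm of order $\beta-p$ of $u^{(p)}$ on $\mathbb R$. Fix $\nu_0\in(0,\nu)$. Let $\mathcal A(\beta,H)$ be the set of signals (1) such that

$$|\phi_j'|\le\nu_0,\qquad[a_j]_\beta+\|a_j\|_\infty[\phi_j]_\beta\le H\qquad(1\le j\le J),$$

all these norms being finite. Define

$$K_H=\Big(\frac{\sigma^2\log(\sigma/H)}{H^2}\Big)^{\frac1{2\beta+1}},\qquad r_H=HK_H^\beta=H^{\frac1{2\beta+1}}\big(\sigma^2\log(\sigma/H)\big)^{\frac\beta{2\beta+1}}.$$

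**Corollary 1.** *Fix $J,d,\beta,\nu_0,\nu,\eta,\delta$. There are $c,A'>0$ such that the following holds when $H/\sigma$ is small enough.*

*(i) Let $K=\lfloor cK_H\rfloor\le N$. Assume (b), (c), and $s\le\sqrt K$. For every $z\in\mathcal A(\beta,H)$, with probability at least $1-\delta$,*

$$\sup_{|t|\le K}|\hat f(t)-z(t)|\le A'r_H.$$

*(ii) Consider any estimator of the single value $z(0)$ that is given $z(k)+\sigma w[k]$ for all $k\in\mathbb Z$. For some $z\in\mathcal A(\beta,H)$, its error is at least $c\,r_H$ with probability at least $1/3$.*

*Proof.* See Section S-IV. ∎

Thus forecasting a whole window from an incomplete past has the same minimax rate as estimating one value from complete two-sided data. Algorithm 1 attains this rate without knowing $\beta$ or $H$.

### D. Consequences for the TF Representation

**Corollary 2.** *On the event of Theorem 3, let $K$ satisfy its hypotheses and let $2L\le K$. Put $\Delta=A_g\tau_{2L}(L^{-1/2}+s/L)$, for a suitable $A_g$ depending only on $J,d,\eta,g$. For all $-L\le t\le0$ and all $\xi$,*

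$$|V_{\tilde x}^g-V_z^g|\le\Delta,\qquad|V_{\tilde x}^{g'}-V_z^{g'}|\le\Delta.$$

*At every such point where $|V_z^g|\ge2\Delta$,*

$$|\omega_{\tilde x}-\omega_z|\le\frac{\Delta}{\pi L|V_z^g|}\Big(1+\Big|\frac{V_z^{g'}}{V_z^g}\Big|\Big).$$

*Proof.* See Section S-IV. ∎

Here $V_z^g$ is computed from the clean signal, including its unobserved future. When $s\le\sqrt L$, the bound $\Delta$ has order $\sigma\sqrt{\log L/L}$. This is the usual bound, uniform in frequency, on the contribution of noise far from any boundary.

## IV. Sharpness of the Results

### A. The Exponent

If $f$ has a zero of order $k$, then shrinking $E$ to that zero shows that the exponent in (5) must be at least $k$. With $J$ fixed distinct linear phases, a dimension count gives a nonzero $f$ with a zero of order at least $J(m+1)-1$. The function $t^m(1-e^{it^d})^{J-1}$ has a zero of order $m+d(J-1)$.

Hence $\mu$ is optimal when $d=1$, and also when $J=2$ and $m=0$. In all cases, it is within a factor $1+J/2$ of the optimal exponent.

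### B. The Nyquist Count

Let $2\nu=p/q$ be rational, and let $J\ge\lfloor p/2\rfloor+1$. The signal

$$f(t)=\prod_{l=1}^p\sin\big(\pi(t-l)/q\big)$$

belongs to $\mathcal C_K$. When $q$ divides $K$, it vanishes at $2\nu K$ integers of $(-K,0]$. Let $\Omega$ consist of these integers and $2s$ others from the same window, where $2s\le(1-2\nu)K$.

For any real $\lambda$, the signals $0$ and $\lambda f$ produce identical data after $s$ artifacts each. No forecast can then have uniformly bounded error. Thus $\eta$ cannot be set to zero in (c).

## V. Conclusion

We have shown that sums of polynomial-phase chirps satisfy a Turán–Nazarov inequality, uniformly in their phases. For the smooth sub-Nyquist AHM in Gaussian white noise, it follows that the boundary changes the minimax error only by a constant factor.

Several limitations remain. The constants are large, and we have not optimized them. We do not know whether the best exponent in (5) is linear in $J$ for every fixed $d$ and $m$. Finally, the guarantees concern Algorithm 1, which is causal but nonconvex, and not the linear predictor of [1]. Attaining them at the computational cost of that predictor is not addressed here.

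---

# Supplementary Materials

## S-I. Proof of Theorem 1

### A. Preliminaries

#### 1) Notations

The letter $C$ denotes an absolute constant that may change from line to line. Since $n\ge2$, absolute factors can be absorbed in $n^C$. We write $X\lesssim Y$ for $X\le\exp(n^C)Y$. A chain of at most $n$ such inequalities, with a common $C$, is again of this form. Let $\mathbb D$ be the closed unit disc, and let $\|h\|=\max_{\mathbb D}|h|$.

A sum $\sum_jf_j$ with $f_j=Q_je^{P_j}$ is *reduced* if the $Q_j$ are nonzero, the $P_j$ are distinct, and $P_j(0)=0$. Every nonzero sum can be reduced. The terms of a reduced sum are linearly independent: divide by one exponential, differentiate until its amplitude disappears, and use induction. In particular, the reduced form is unique.

The $k$th derivative of $f_j$ is $e^{P_j}$ times a polynomial of degree at most $m+k(d-1)$. So, for a set $S$ of indices, the Wronskian has the form

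$$W\big((f_j)_{j\in S}\big)=q_S\exp\Big(\sum_{j\in S}P_j\Big),\qquad\deg q_S\le|S|m+(d-1)\frac{|S|(|S|-1)}2,\tag{9}$$

where $q_S$ is a nonzero polynomial and $q_\emptyset=1$. For $f\in\mathcal E(J,d,m)$, all these degrees are at most $\mu_0:=\mu-J+1\le n$.

Given linearly independent entire functions $v_1,v_2,\dots$, put $W_0=1$ and

$$W_k=W(v_1,\dots,v_k),\qquad\mathcal L_kh=\frac{W(v_1,\dots,v_k,h)}{W_k},\qquad u_k=\mathcal L_{k-1}v_k=\frac{W_k}{W_{k-1}}.$$

The operator $\mathcal L_k$ is the unique monic differential operator of order $k$ with meromorphic coefficients that annihilates $v_1,\dots,v_k$. Uniqueness gives the classical factorization

$$\mathcal L_k=\Big(\frac d{dt}-\frac{u_k'}{u_k}\Big)\mathcal L_{k-1}.\tag{10}$$

We use three standard facts about a nonzero complex polynomial $q$ of degree at most $k$.

- **(P1)** We have $\|q'\|\le k\|q\|$, and $\max_{|t|=R}|q|\le R^k\|q\|$ for $R\ge1$ [19].
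- **(P2)** The set $\{t\in[-1,1]:|q(t)|<(\varepsilon/20)^k\|q\|\}$ has measure at most $\varepsilon$. This combines the Remez inequality $\max_{[-1,1]}|q|\le(8/|E|)^k\sup_E|q|$ with $\|q\|\le(1+\sqrt2)^k\max_{[-1,1]}|q|$ [19].
- **(P3)** The set $\{t\in\mathbb R:|q'(t)/q(t)|>y\}$ has measure at most $Ck/y$ [9].

#### 2) Lemmas

We use Voorhoeve's method of counting the variation of the argument [15]. Let $y\not\equiv0$ be meromorphic near a compact real interval. On that interval, define

$$\mathcal V(y)=\#\{\text{distinct zeros and poles of }y\}+\frac1\pi\int\Big|\operatorname{Im}\frac{y'}y\Big|.$$

Clearly, $\mathcal V(y_1y_2)\le\mathcal V(y_1)+\mathcal V(y_2)$ and $\mathcal V(1/y)=\mathcal V(y)$. If $y$ is nonconstant and has $p$ distinct poles in the interval, then

$$\mathcal V(y)\le\mathcal V(y')+p+1.\tag{11}$$

Indeed, by the change of variables formula, $\mathcal V(y)$ is the average over $\theta\in[0,\pi)$ of the number of points at which $y$ has a pole or $\operatorname{Im}(e^{-i\theta}y)=0$. Apply Rolle's theorem to $\operatorname{Im}(e^{-i\theta}y)$ on each of the at most $p+1$ intervals cut out by the poles. Averaging over $\theta$ gives (11).

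**Lemma 1 (Variation of the argument).** *Let $h=\sum_{j=1}^rQ_je^{P_j}\in\mathcal E(n,n,n)$ be reduced, with its terms in any order. Let $\gamma$ be either the identity on a compact real interval, or a circle $\gamma(\theta)=Re^{i\theta}$, $0\le\theta\le2\pi$. Then*

$$\mathcal V\big((he^{-P_1})\circ\gamma\big)\le n^C+\frac1\pi\sum_{k=1}^{r-1}\int_\gamma\big|d\operatorname{Im}(P_{k+1}-P_k)\big|.$$

*Proof.* Take $v_k=Q_ke^{P_k}$, and write $q_k=q_{\{1,\dots,k\}}$. Then $u_k=(q_k/q_{k-1})e^{P_k}$, and $\deg q_k\le n^C$. Set $y_k=\mathcal L_{k-1}h/u_k$. By (10),

$$he^{-P_1}=Q_1y_1,\qquad y_r=1,\qquad y_k'=y_{k+1}\,\frac{q_{k+1}q_{k-1}}{q_k^2}\,e^{P_{k+1}-P_k}\quad(k<r).$$

No $y_k$ vanishes identically, and the poles of $y_k$ are roots of $q_k$. For either curve, $\mathcal V(\gamma-\zeta)\le3$ for every $\zeta\in\mathbb C$, and $\mathcal V(\gamma')\le2$. Therefore (11) gives

$$\mathcal V(y_k\circ\gamma)\le\mathcal V(y_{k+1}\circ\gamma)+n^C+\frac1\pi\int_\gamma\big|d\operatorname{Im}(P_{k+1}-P_k)\big|.$$

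Sum over $k$, and use $\mathcal V(Q_1\circ\gamma)\le3n$. ∎

For $B\ge1$, call an entire function $h$ *$B$-tame* if $h=qe^\chi$ near $\mathbb D$, where $q$ is a nonzero polynomial of degree at most $B$, $\chi$ is analytic, and $\|\chi'\|\le B$. The *roots* of $h$ will mean those of $q$. For $0<\varepsilon\le1$, a tame function has two properties.

- **(T1)** If $t\in\mathbb D$ is at distance at least $\varepsilon$ from the roots, then $|h(t)|\ge(\varepsilon/3)^Be^{-2B}\|h\|$ and $|h'(t)/h(t)|\le2B/\varepsilon$.
- **(T2)** On $[-1,1]$, we have $|h'/h|\le CB/\varepsilon$ outside a set of measure at most $\varepsilon$.

For (T1), note that $|t'-\zeta|/|t-\zeta|\le3/\varepsilon$ for every $t'\in\mathbb D$ and every root $\zeta$. Property (T2) follows from (P3).

**Lemma 2 (Tameness).** *If $h\in\mathcal E(n,n,n)$ is nonzero and all its exponents satisfy $\|P_j'\|\le\Lambda$, then $h$ is $n^C(1+\Lambda)$-tame.*

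*Proof.* Choose a circle $\gamma$ of radius $R\in[1+1/n,1+2/n]$ that avoids the zeros of $h$. By (P1), $|P_j'|\le e^2\Lambda$ on $\gamma$. Lemma 1 then gives $\mathcal V(h\circ\gamma)\le B_0:=n^C(1+\Lambda)$.

By the argument principle, $h$ has at most $B_0/2$ zeros inside $\gamma$, with multiplicity. Let $q$ be the monic polynomial with these zeros, and write $h=qe^\chi$. The variation of $\operatorname{Im}\chi$ on $\gamma$ is at most $2\pi B_0$. By the maximum principle, $\operatorname{Im}\chi$ is within $2\pi B_0$ of a constant inside $\gamma$. The interior gradient estimate for harmonic functions gives $|\chi'|=|\nabla\operatorname{Im}\chi|\le CnB_0$ on $\mathbb D$. ∎

### B. Reduction to One Cluster

After an affine change of variable, $I=[-1,1]$. We may assume that $f=\sum_{j=1}^Jf_j$ is reduced, since decreasing $J$ only improves the claimed bounds.

Define the distance between indices $j$ and $k$ as $\|P_j'-P_k'\|$. Join two indices when their distance is at most

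$$T=160n^3,$$

and call the connected components *clusters*. For a cluster $c$, let $f^c=\sum_{j\in c}f_j$. We shall prove that, for any $j_0\in c$,

$$\|f^ce^{-P_{j_0}}\|\lesssim|E|^{-\mu}\sup_E|fe^{-P_{j_0}}|.\tag{12}$$

This suffices. Choose one index $j_0$ in each cluster, set $b_{j_0}=f^ce^{-P_{j_0}}$, and set the other $b_j$ to zero. This gives (6), and summing over the clusters gives (5).

Fix $c$ and $j_0$. Dividing $f$ by $e^{P_{j_0}}$, we may assume that $P_{j_0}=0$. Then

$$\|P_j\|\le\|P_j'\|\le JT\qquad(j\in c).\tag{13}$$

### C. Elimination of Distant Terms

For a set $S$ of indices, let $\mathcal L_S$ be the monic operator whose kernel is spanned by $(f_j)_{j\in S}$. Put

$$p_S=q_S/\|q_S\|,\qquad F_S=p_S\,\mathcal L_Sf^c=\frac1{\|q_S\|}\sum_{j\in c\setminus S}\pm\,q_{S\cup\{j\}}e^{P_j}.$$

Thus $F_\emptyset=f^c$. By (9), (13) and Lemma 2, each nonzero $F_S$ is $B$-tame with $B=n^C$.

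Suppose that $F_S\not\equiv0$ and that the complement of $S$ has diameter $\Lambda>T$, attained by indices $a$ and $b$. Abbreviate $S\cup\{a\}$ to $Sa$, and likewise for $b$. We claim that

$$\Lambda\|F_S\|\lesssim\max\big(\|F_{Sa}\|,\|F_{Sb}\|\big).\tag{14}$$

The function $\mathcal L_Sf_a$ is a constant multiple of $(p_{Sa}/p_S)e^{P_a}$, and similarly for $b$. Subtracting the two corresponding instances of (10) gives

$$\rho\,F_S=p_S\Big(\frac{F_{Sa}}{p_{Sa}}-\frac{F_{Sb}}{p_{Sb}}\Big),\qquad\rho=P_b'-P_a'+\frac{p_{Sb}'}{p_{Sb}}-\frac{p_{Sa}'}{p_{Sa}}.\tag{15}$$

By (P1), $|P_b'-P_a'|\ge\Lambda/2$ on some segment of length $1/(2n)$ in $\mathbb D$. From this segment, remove the points within $1/(20n^2)$ of a root of $p_{Sa}p_{Sb}$. Also remove the points within $1/(10nB)$ of a root of $F_S$. The removed length is at most $2/(5n)$, so some point $t$ remains. At that point,

$$|\rho(t)|\ge\Lambda/2-40n^3\ge\Lambda/4.$$

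By (T1), we also have $\|F_S\|\lesssim|F_S(t)|$, $1\lesssim|p_{Sa}(t)|$ and $1\lesssim|p_{Sb}(t)|$. Since $|p_S(t)|\le1$, identity (15) proves (14).

Start from $S=\emptyset$. As long as the complement of $S$ has diameter greater than $T$, add to $S$ the index that attains the maximum in (14). At each stage $F_S\not\equiv0$, so the complement of $S$ always meets $c$.

Let $r\le J-1$ be the number of steps, and let $\Lambda_1,\dots,\Lambda_r>T$ be the diameters used. From now on, $S$ denotes the final set and $R$ its complement. The set $R$ has diameter at most $T$ and meets $c$, so $R\subset c$. In particular, $\mathcal L_Sf=\mathcal L_Sf^c$. We have obtained

$$\Lambda_1\cdots\Lambda_r\,\|f^c\|\lesssim\|F_S\|,\qquad F_S=p_S\,\mathcal L_Sf.\tag{16}$$

By (13), every index $j$ still present just before step $k$ satisfies

$$\|P_j'\|\le\Lambda_k+JT\le(J+1)\Lambda_k.\tag{17}$$

### D. Elimination of Nearby Terms

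The remaining terms may nearly cancel, so we eliminate suitable combinations of them instead.

Choose $t_0\in\mathbb D$ with $|F_S(t_0)|=\|F_S\|$. For $h$ in the space $\mathcal X=\operatorname{span}(f_1,\dots,f_J)$, the function $p_S\mathcal L_Sh$ is entire. Define a linear functional on $\mathcal X$ by

$$\lambda(h)=(p_S\mathcal L_Sh)(t_0).$$

Since $|\lambda(f)|=\|F_S\|>0$, there is $j_1\in R$ with $\lambda(f_{j_1})\ne0$. Let $v_1,\dots,v_r$ be the terms $f_j$, $j\in S$, in the order of their selection. Let $v_{r+1},\dots,v_{J-1}$ be the functions

$$f_j-\frac{\lambda(f_j)}{\lambda(f_{j_1})}f_{j_1},\qquad j\in R\setminus\{j_1\}.$$

Then $v_1,\dots,v_{J-1}$ is a basis of $\ker\lambda$, and adding $f$ gives a basis of $\mathcal X$. We now use $W_k,\mathcal L_k,u_k$ for this sequence. In particular, $\mathcal L_r=\mathcal L_S$.

Put $\Pi=\sum_{j\in S}P_j$. For $r\le k\le J-1$,

$$W_ke^{-\Pi}\quad\text{and}\quad W(v_1,\dots,v_k,f)e^{-\Pi}\quad\text{are }n^C\text{-tame}.\tag{18}$$

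To see this, expand the Wronskians by multilinearity. A nonzero term contains $f_{j_1}$ at most once, so there are at most $J^2\le n$ such terms. Their amplitudes have degree at most $n$. After division by $e^\Pi$, their exponents are sums of $P_j$ with $j\in R\subset c$. So (13) and Lemma 2 apply.

Write

$$\mathcal L_{J-1}f=Y/Z,\qquad Y=W(v_1,\dots,v_{J-1},f)e^{-\Pi},\qquad Z=W_{J-1}e^{-\Pi}.$$

We claim that

$$\|F_S\|\lesssim\|Y\|/\|Z\|.\tag{19}$$

The functions $W_ke^{-\Pi}$, $r\le k\le J-1$, have at most $n^C$ roots in total. Hence some interval $I_1\subset[-1,1]$ of length $n^{-C}$ is at distance at least $n^{-C}$ from all of them. By (T1), on $I_1$,

$$|u_k'/u_k|\le n^C\quad(r<k\le J-1),\qquad|\mathcal L_{J-1}f|\lesssim\|Y\|/\|Z\|.\tag{20}$$

Fix $t_1\in I_1$. Choose $v\in\operatorname{span}(v_{r+1},\dots,v_{J-1})$ such that

$$\mathcal L_k(f-v)(t_1)=0\qquad(r\le k\le J-2).$$

This linear system is triangular, with nonzero diagonal entries $u_{k+1}(t_1)$, so it has a solution. If $r=J-1$, take $v=0$.

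For $r<k\le J-1$, the function $y=\mathcal L_{k-1}(f-v)$ is analytic on $I_1$. By (10), it solves

$$y'=(u_k'/u_k)\,y+\mathcal L_k(f-v),\qquad y(t_1)=0.$$

Grönwall's inequality and (20) give $\sup_{I_1}|y|\lesssim\sup_{I_1}|\mathcal L_k(f-v)|$. Iterating, and using $\mathcal L_{J-1}v=0$, we obtain

$$\sup_{I_1}|\mathcal L_S(f-v)|\lesssim\|Y\|/\|Z\|.$$

Let $G=p_S\mathcal L_S(f-v)$. Since $\lambda(v)=0$, we have $|G(t_0)|=\|F_S\|$. Moreover, $G$ is a linear combination of the functions $q_{S\cup\{j\}}e^{P_j}$, $j\in R$, so it is $n^C$-tame. Some point of $I_1$ is at distance at least $n^{-C}$ from its roots. By (T1) and $\|p_S\|=1$,

$$\|F_S\|\le\|G\|\lesssim\sup_{I_1}|G|\lesssim\|Y\|/\|Z\|.$$

This proves (19).

### E. Return to the Set $E$

Set $\varepsilon=|E|/(2J)\le1$. Since $v_1,\dots,v_{J-1},f$ is a basis of $\mathcal X$, formula (9) shows that $Y$ is a polynomial of degree at most $\mu_0$ multiplied by $\exp(\sum_{j\in R}P_j)$. This exponent is bounded by $J^2T$ on $\mathbb D$. By (P2), outside a subset of $[-1,1]$ of measure at most $\varepsilon$,

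$$\|Y\|/\|Z\|\lesssim\varepsilon^{-\mu_0}|Y(t)|/\|Z\|\le\varepsilon^{-\mu_0}|\mathcal L_{J-1}f(t)|.\tag{21}$$

By (10), the ratio $\mathcal L_kf/\mathcal L_{k-1}f$ is the logarithmic derivative of

$$W(v_1,\dots,v_{k-1},f)/W_k.$$

If $k>r$, divide the numerator and the denominator by $e^\Pi$. Both become $n^C$-tame, by (18). If $k\le r$, divide them instead by the product of the exponentials removed before step $k$. Both become sums of at most $J$ terms whose exponents satisfy (17), so they are $n^C\Lambda_k$-tame.

Put $\Lambda_k=1$ for $k>r$. For each $1\le k\le J-1$, property (T2) gives, outside a set of measure at most $2\varepsilon$,

$$|\mathcal L_kf(t)|\le\frac{n^C\Lambda_k}\varepsilon\,|\mathcal L_{k-1}f(t)|.\tag{22}$$

The exceptional sets have total measure at most $(2J-1)\varepsilon<|E|$. Choose $t\in E$ outside them, and away from the finitely many zeros and poles involved. Combining (16), (19), (21) and (22), we get

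$$\Lambda_1\cdots\Lambda_r\,\|f^c\|\lesssim\varepsilon^{-\mu_0}|\mathcal L_{J-1}f(t)|\lesssim\varepsilon^{-\mu_0-(J-1)}\,\Lambda_1\cdots\Lambda_r\,|f(t)|.$$

The product $\Lambda_1\cdots\Lambda_r$ cancels. Since $\mu_0+J-1=\mu$ and $(2J)^\mu\lesssim1$, this proves (12), and with it Theorem 1. ∎

## S-II. Proof of Theorem 2

Let $h$ be $f$ or $f'$, and suppose that $h\not\equiv0$. Then $h\in\mathcal E(n,n,n)$. In its reduced form, the exponents are $2\pi i\psi_1,\dots,2\pi i\psi_r$, where each $\psi_k'$ is one of the $\phi_j'$. Since $h$ is real, uniqueness of the reduced form shows that the set $\{\psi_k\}$ is invariant under a change of sign. Put $\nu_h=\max_k|\psi_k'|$.

Cut $I_0$ at the zeros of the nonzero polynomials $\psi_k'-\psi_l'$. This produces at most $n^C$ intervals. On each such interval $I'$, order the terms so that

$$-\nu_h=\psi_1'\le\dots\le\psi_r'=\nu_h.$$

Let $N'$ be the number of distinct zeros of $h$ in $I'$. As $h$ is real,

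$$\mathcal V(he^{-2\pi i\psi_1})=N'+2\int_{I'}\nu_h.$$

With this ordering, the sum in Lemma 1 telescopes, and the lemma bounds the same quantity by $n^C+4\int_{I'}\nu_h$. Thus $N'\le2\int_{I'}\nu_h+n^C$. Summing over the intervals, $h$ has at most $\mathcal N+\kappa-1$ distinct zeros in $I_0$, provided that $C_0$ is large enough. This proves (i).

For (ii), we may assume that $f$ is not constant. Consecutive points of $\Gamma$ bound $|\Gamma|-1$ open intervals, each of length at least $1$. At least $|\Gamma|-\mathcal N-\kappa$ of them contain no zero of $f'$. On each of these, $f$ is monotone, so $|f|\le\max_\Gamma|f|$. Apply (5) with $E$ equal to their union. ∎

## S-III. Proof of Theorem 3

### A. Control of the Noise

**Lemma 3.** *With probability at least $1-\delta$, for every $K\ge1$ and every real polynomial $\phi$ of degree at most $d$,*

$$\sigma|w[k]|\le\tau_K\quad(k\in\Omega_K),\qquad\sigma\Big|\sum_{k\in\Omega_K}w[k]e^{2\pi i\phi(k)}\Big|\le\sqrt K\,\tau_K.\tag{23}$$

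*Proof.* The constant coefficient of $\phi$ is irrelevant, and the others matter only modulo $1$. Round them to a grid of step $1/(7dK^{d+1})$. This changes $e^{2\pi i\phi(k)}$ by at most $1/K$ on $\Omega_K$. The grid contains $(7dK^{d+1})^d\le e^{2\ell_K}$ polynomials.

For each of them, the real and imaginary parts of the sum are centered Gaussian variables of variance at most $K$. So its modulus exceeds $5\sqrt{K\ell_K}$ with probability at most $4e^{-25\ell_K/4}$. Also, some $|w[k]|$ with $k\in\Omega_K$ exceeds $3\sqrt{\ell_K}$ with probability at most $2Ke^{-9\ell_K/2}$.

Since $e^{-\ell_K}\le\delta/(eK)$, these probabilities, summed over the grids and over $K$, total less than $\delta$. Outside these events, every sum is at most $5\sqrt{K\ell_K}+3\sqrt{\ell_K}\le8\sqrt{K\ell_K}$. ∎

The rest of the argument is deterministic, on the event (23).

### B. Comparison of Two Admissible Fits

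Let $K$ satisfy the hypotheses, and let $\Omega_*$ be $\Omega_K$ without its artifacts. For $K'\le K$, hypothesis (a) gives

$$\sup_{|t|\le K}|z-f_*|<\tau_K/\sqrt K\le\tau_{K'}/\sqrt{K'}.$$

With (23), this shows that $(K,f_*,\Omega_*)$ satisfies (3). It also satisfies (4). Indeed, the noise contributes at most $(\sqrt{K'}+s)\tau_{K'}$, and the approximation error contributes less than $\sqrt{K'}\tau_{K'}$. Hence $\hat K\ge K$, and $\hat f\in\mathcal C_K$.

Put $h=\hat f-f_*$ and $\Gamma=\hat\Omega\cap\Omega_*$. By (c), $|\Gamma|\ge(2\nu+\eta)K$. For either fit, restricting the sum in (4) to $\Gamma$ removes at most $s$ terms, each bounded by (3). Subtracting the two restricted sums gives, for all $K'\le K$ and all $\phi$,

$$\Big|\sum_{k\in\Gamma,\ k>-K'}h(k)e^{2\pi i\phi(k)}\Big|\le\Theta:=6(\sqrt K+s)\tau_K.\tag{24}$$

### C. Propagation Beyond the Boundary

The function $h$ is real and belongs to $\mathcal E(4J,d,d)$, with purely imaginary exponents. Let $\mu$ and $\kappa$ refer to this class. Set $I=[-2K,2K]$ and $M=\sup_I|h|$.

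By (6) with $E=I$, we have $h=\sum_{j\le4J}b_je^{2\pi i\psi_j}$, where the $\psi_j$ are real polynomials of degree at most $d$, and $|b_j|\le e^\kappa M$ on the disc $|t|\le2K$. Cauchy's estimate gives $|b_j'|\le e^\kappa M/K$ on $[-K,0]$. Summation by parts and (24) now yield

$$\sum_{k\in\Gamma}h(k)^2=\sum_j\sum_{k\in\Gamma}b_j(k)\,h(k)e^{2\pi i\psi_j(k)}\le8Je^\kappa M\Theta.\tag{25}$$

Remove from $\Gamma$ the $\lceil\eta K/4\rceil$ points at which $|h|$ is largest, and call the remaining set $\Gamma'$. The Nyquist count of $h$ on $[-K,0]$ is at most $2\nu K$. If $K\ge4(\kappa+1)/\eta$, then $|\Gamma'|-2\nu K-\kappa\ge\eta K/2$. Theorem 2 gives $M\le e^\kappa(8/\eta)^\mu\max_{\Gamma'}|h|$. At each removed point, $|h|$ is at least $\max_{\Gamma'}|h|$. Hence

$$\sum_{k\in\Gamma}h(k)^2\ge\frac{\eta K}4\,e^{-2\kappa}\Big(\frac\eta8\Big)^{2\mu}M^2.\tag{26}$$

Comparing (25) and (26), we obtain

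$$M\le4Je^{3\kappa}(8/\eta)^{2\mu+1}\,\Theta/K.$$

Adding the approximation error from (a) proves (8), with constants of the stated form. ∎

## S-IV. Proofs of the Corollaries

### A. Corollary 1: Upper Bound

We approximate each component on $[-K,K]$. If $[\phi_j]_\beta K^\beta>1$, then $\|a_j\|_\infty\le HK^\beta$, and we replace the component by zero.

Otherwise, replace $a_j$ and $\phi_j$ by their Taylor polynomials $\tilde a_j$ and $\tilde\phi_j$ at $0$, of degree $\lceil\beta\rceil-1\le d$. Then $|\tilde\phi_j'|\le\nu_0+1/K\le\nu$ for large $K$. The error in the component is at most

$$|a_j-\tilde a_j|+2\pi|a_j|\,|\phi_j-\tilde\phi_j|\le2\pi HK^\beta.$$

Thus some $f_*\in\mathcal C_K$ is within $2\pi Jc^\beta r_H$ of $z$ on $[-K,K]$.

Fix $c\le1$. For small $H/\sigma$, we have $K\ge K_0$, and

$$\frac{\log(\sigma/H)}{2\beta+1}\le\log K\le\log(\sigma/H).$$

Since $K_Hr_H^2=\sigma^2\log(\sigma/H)$, it follows that $\tau_K/\sqrt K\ge8r_H/\sqrt{2\beta+1}$, and that $\tau_K/\sqrt K=O(r_H)$. So (a) holds when $c$ is small enough. As $s\le\sqrt K$, Theorem 3 proves (i).

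### B. Corollary 1: Lower Bound

We use the standard $\chi^2$ mixture method [20]. Put $K=\lceil K_H\rceil$ and $p=d+1$. Let $\psi(u)=\cos^{2p}(\pi u/2)$ on $[-1,1]$, and let $\psi=0$ elsewhere. Then $[\psi]_\beta<\infty$. Define

$$z_l(t)=c_1r_H\,\psi(t/K)\cos\Big(2\pi\frac{l(2p+1)}{2K}t\Big),\qquad1\le l\le M:=\Big\lfloor\frac{2K\min(\nu_0,1/4)}{2p+1}\Big\rfloor.$$

These signals belong to $\mathcal A(\beta,H)$ if $c_1[\psi]_\beta\le1$. So does the zero signal.

On $[-K,K]$, the function $\psi(t/K)^2$ is a trigonometric polynomial with frequencies $k/(2K)$, $|k|\le2p$. For $l\ne l'$, every frequency of $z_lz_{l'}$ therefore has the form $k/(2K)$ with $0<|k|\le K+2p$. When $K>2p$, summing over one period shows that the $z_l$ are orthogonal in $\ell^2(\mathbb Z)$. Moreover,

$$\|z_l\|_{\ell^2}^2\le2Kc_1^2r_H^2\le4c_1^2\sigma^2\log(\sigma/H).$$

Compare the uniform mixture of the laws of the data under the $z_l$ with their law under $z=0$. The $\chi^2$ divergence is

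$$\frac1{M^2}\sum_{l,l'}e^{\langle z_l,z_{l'}\rangle/\sigma^2}-1\le\frac{(\sigma/H)^{4c_1^2}}M.$$

If $4c_1^2<2/(2\beta+1)$, this tends to zero as $H/\sigma\to0$. The total variation distance then tends to zero as well. But $z_l(0)=c_1r_H$ for every $l$. Hence any estimator errs by at least $c_1r_H/2$, with probability at least $1/2-o(1)$, under $z=0$ or under some $z_l$. Taking $c\le c_1/2$ proves (ii). ∎

### C. Corollary 2

Only indices $-2L<k<L$ contribute to the transforms. Let $\Gamma$ be as in Section S-III, and let $\epsilon$ be the right-hand side of (8). Since $2L\le K$, we have $\epsilon\le A\tau_{2L}(L^{-1/2}+s/L)$. There are three kinds of indices.

- On $\Gamma$, we have $\tilde x-z=\sigma w$. The set $\Gamma$ omits at most $2s$ points of $\Omega_{2L}$. By (23) and summation by parts, these indices contribute at most $C_g\tau_{2L}(\sqrt{2L}+2s)/L$, where $C_g$ depends only on $g$.
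- At most $s$ contributing indices lie in $\hat\Omega\setminus\Gamma$. There, (3) gives $|\tilde x-z|\le2\tau_{2L}+\epsilon$.
- At all other indices, $\tilde x=\hat f$, so $|\tilde x-z|\le\epsilon$.

Adding the three contributions proves the bound for $g$. The same argument applies to $g'$. The bound on the reassignment rule follows from

$$\Big|\frac{a+\alpha}{b+\alpha'}-\frac ab\Big|\le\frac{2\Delta}{|b|}\Big(1+\Big|\frac ab\Big|\Big),$$

which holds whenever $|\alpha|,|\alpha'|\le\Delta\le|b|/2$. ∎
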